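# Wasserstein Gradient Flow for Fredholm Equations with Regular Kernels via a Single Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the entropy-regularised gradient flow of Crucinio, Doucet and Johansen and its McKean–Vlasov SDE are well posed. We also show that the approximation with $N$ particles and $M$ observations has mean square error $O(1/N+1/M)$ on bounded time intervals. The kernel is assumed to be bounded above and away from zero, with bounded Lipschitz gradient. The state space is $\mathbb R^n$ or a bounded convex set with reflecting boundary. One contraction, acting on drifts, solves all the SDEs, and its a posteriori error bound gives propagation of chaos. We then check directly that the law of the solution is the gradient flow.

## 1 Introduction

Crucinio, Doucet and Johansen (n.d.), hereafter CDJ, approach Fredholm equations of the first kind through the Wasserstein gradient flow of a penalised Kullback–Leibler divergence. Their manuscript has no labelled theorem. Its main result consists of three assertions:

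- the gradient flow exists and is unique (their Section 3.2);
- the associated McKean–Vlasov SDE has a unique strong solution (their Section 4.1);
- the system with $N$ particles and $M$ observations converges to that solution, with the observations contributing $O(1/M)$ to the mean square error (their Section 5.1).

Theorem 1 proves all three and adds the rate $1/N$. We keep their boundedness and smoothness assumptions on the kernel and drop their concavity assumption. CDJ pose the flow on a bounded set, which their geodesic arguments require to be convex, and they pose the SDE on $\mathbb R^n$. We treat both state spaces at once.

CDJ obtain the flow from the existence theory of Ambrosio et al. (2008), and both the SDE and its particle limit from Jourdain et al. (2007). A later version treats a modified functional on $\mathbb R^n$ (Crucinio et al., 2022).

The standard proof of the probabilistic statements is that of Sznitman (1991). It solves an SDE with frozen law, finds a fixed point among laws on path space, solves the particle system separately, and compares the two by a Gronwall argument. Recent work on reflected equations also uses fixed points among laws and synchronous coupling (Hinds et al., 2024; Seo et al., 2026). The closest argument to ours is that of Coghi et al. (2020), who follow Tanaka (1984) in deducing the particle limit from the stability of a fixed point. They too solve a frozen equation and then contract on path laws. Their stability bound is in terms of the Wasserstein distance between the laws of the inputs, and reflection is treated in convex polyhedra.

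Our proof removes the following steps.

- **For the SDEs**, the unknown is the drift process and the map to be iterated is explicit. There is no frozen equation, no metric on laws, no moment estimate and no separate Gronwall comparison. Once the map is known to contract, each convergence rate is the variance of a sample mean.
- **For the flow**, the SDE already supplies the curve. Two inequalities, both proved below, show that it is the gradient flow. We need no minimising movements, coercivity or compactness, and we compute no subdifferential.

The contribution is this arrangement of the proof, and the individual devices are known. The weighted norm is due to Bielecki (1956), the a posteriori bound is the one emphasised by Palais (2007), and the comparison with independent copies is as in Sznitman (1991). Section 4.2 adapts the splitting analysis of Langevin algorithms by Durmus et al. (2019); see also Bernton (2018) and Salim and Richtárik (2020). Section 3.2 is the classical doubling of variables for Bénilan's integral solutions (see Daneri and Savaré, 2010).

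## 2 Background

### 2.1 Fredholm Integral Equations of the First Kind

Let $\mathbb X\subseteq\mathbb R^n$ have closure $D$, and let $\mu$ be a probability measure on a space $\mathbb Y$. The integral equation asks for $\rho$ such that $\rho K(y):=\int K(x,y)\rho(dx)$ is the density of $\mu$. For $\alpha>0$, the objective $\mathrm{KL}(\mu,\rho K)-\alpha\,\mathrm{ent}(\rho)$ of CDJ equals, up to a constant,

$$E(\rho)=F(\rho)+\alpha H(\rho),\qquad F(\rho)=-\int\log\rho K\,d\mu,\qquad H(\rho)=\int\rho\log\rho ,$$

where $H(\rho)=+\infty$ if $\rho$ has no density. For a probability measure $\eta$ on $\mathbb Y$, put

$$b(x,\rho,\eta)=\int\frac{\nabla K(x,y)}{\rho K(y)}\,\eta(dy),$$

with the gradient taken in $x$. The PDE associated with $E$ is

$$\partial_t\rho_t=-\nabla\cdot\big(\rho_t\,b(\cdot,\rho_t,\mu)\big)+\alpha\Delta\rho_t, \tag{1}$$

with no flux through $\partial D$.

### 2.2 Wasserstein Gradient Flows

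We write $\mathcal P_2(D)$ for the probability measures on $D$ with finite second moment, $W_2$ for the quadratic Wasserstein distance, and $\|U\|=(\mathbb E|U|^2)^{1/2}$. Since

$$H(\rho)=\mathrm{KL}(\rho,e^{-\pi|x|^2})-\pi\int|x|^2d\rho,$$

the functional $H$ is lower semicontinuous for $W_2$ and bounded below on $W_2$-bounded sets.

Given $\kappa\ge0$, a *gradient flow* of $E$ is a $W_2$-continuous curve $(\rho_t)_{t\ge0}$ in $\mathcal P_2(D)$ satisfying the evolution variational inequality

$$\tfrac12W_2^2(\rho_t,\nu)-\tfrac12W_2^2(\rho_s,\nu)\le\int_s^t\Big[E(\nu)-E(\rho_r)+\tfrac\kappa2W_2^2(\rho_r,\nu)\Big]dr \tag{2}$$

for all $0\le s<t$ and all $\nu\in\mathcal P_2(D)$ with $E(\nu)<\infty$. This is the integrated form of the definition used by CDJ; see Remark 6.

We use one static result on optimal transport, the theorem of Brenier and McCann (Villani, 2003, Chapters 2 and 4; McCann, 1997). If $\sigma,\nu\in\mathcal P_2(\mathbb R^n)$ have densities, there is a convex $u\in L^1(\sigma)$, with conjugate $u^*\in L^1(\nu)$, such that $\nabla u$ transports $\sigma$ optimally to $\nu$ and

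$$\sigma(x)=\nu(\nabla u(x))\det\nabla^2u(x)\qquad\text{for $\sigma$-a.e. }x. \tag{3}$$

Here $\nabla^2u$ is the matrix in the second-order Taylor expansion of $u$, which exists almost everywhere by Alexandrov's theorem.

### 2.3 Reflected SDEs and Particle Systems

Suppose that $D$ is compact and convex with nonempty interior, and let $\Pi$ be the Euclidean projection onto $D$. We recall the deterministic construction of reflection (Tanaka, 1979; Saisho, 1987). Each continuous path $w$ with $w_0\in D$ has a unique decomposition $w=x+\ell$ into continuous paths with the following properties: $x$ stays in $D$, $\ell_0=0$, and $\ell$ has locally finite variation, with $d\ell_t$ carried by $\{x_t\in\partial D\}$ and directed along an outward normal at $x_t$. We write $x=\Gamma(w)$. On the grid $t_k=s+k(t-s)/p$, the recursion

$$z_0=x_s,\qquad z_{k+1}=\Pi(z_k+w_{t_{k+1}}-w_{t_k}) \tag{4}$$

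satisfies $\max_{k\le p}|z_k-x_{t_k}|\to0$ as $p\to\infty$. If $D=\mathbb R^n$, both $\Pi$ and $\Gamma$ are the identity.

By (4), $\Gamma(w)_t$ is a measurable function of $w|_{[0,t]}$. Since $\Pi$ is 1-Lipschitz, (4) also gives, for locally integrable $a,\tilde a$,

$$\Big|\Gamma\Big(w+\int_0^\cdot a\Big)_t-\Gamma\Big(w+\int_0^\cdot\tilde a\Big)_t\Big|\le\int_0^t|a_s-\tilde a_s|\,ds. \tag{5}$$

Take initial points $\xi^1,\dots,\xi^N\sim\rho_0$, standard Brownian motions $W^1,\dots,W^N$ and observations $Y^1,\dots,Y^M\sim\mu$, all independent. Let $\mu^M$ be the empirical measure of the observations. We consider three systems, each started from $(\xi^i)_{i\le N}$ and reflected by $\Gamma$, with the reflection terms suppressed:

$$dX^i_t=b\big(X^i_t,\mathrm{Law}(X^i_t),\mu\big)\,dt+\sqrt{2\alpha}\,dW^i_t, \tag{6}$$

$$dX^{i,N}_t=b\big(X^{i,N}_t,\rho^N_t,\mu\big)\,dt+\sqrt{2\alpha}\,dW^i_t, \tag{7}$$

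$$dX^{i,N,M}_t=b\big(X^{i,N,M}_t,\rho^{N,M}_t,\mu^M\big)\,dt+\sqrt{2\alpha}\,dW^i_t. \tag{8}$$

Here $\rho_t^N$ and $\rho_t^{N,M}$ are the empirical measures of the particles in (7) and (8). For $D=\mathbb R^n$, these are equations (15), (18) and (20) of CDJ.

## 3 Gradient Flow Approach

The following assumptions hold from now on.

**(A0)** $\mathbb X$ is either $\mathbb R^n$ or a nonempty bounded open convex subset of it.

**(A1)** $K$ is measurable and $1/m\le K\le m$ on $\mathbb X\times\mathbb Y$, for some $m\ge1$.

**(A2)** $K$ is differentiable in $x$, and there are $B,L'>0$ such that, for all $x,x',y$,

$$|\nabla K(x,y)|\le B,\qquad|\nabla K(x,y)-\nabla K(x',y)|\le L'|x-x'|.$$

Then $K$ is $B$-Lipschitz in $x$, and $K$ and $\nabla K$ extend by continuity to $x\in D$. We set

$$\kappa=mL',\qquad\Lambda=mL'+m^2B^2,\qquad C_T=m^6B^2\Lambda^{-2}e^{4\Lambda T}.$$

**Theorem 1.** *Assume (A0)–(A2). Let $\alpha>0$ and let $\rho_0$ be a probability measure on $D$.*

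*(i) Each of (6), (7) and (8) has a pathwise unique strong solution on $[0,\infty)$.*

*(ii) For all $T>0$, $N,M\ge1$ and $i\le N$,*

$$\mathbb E\sup_{t\le T}|X^{i,N}_t-X^i_t|^2\le\frac{C_T}N,\qquad\mathbb E\sup_{t\le T}|X^{i,N,M}_t-X^{i,N}_t|^2\le\frac{C_T}M.$$

*In particular, $\mathbb E\sup_{t\le T}|X^{i,N,M}_t-X^i_t|^2\le2C_T(1/N+1/M)$.*

*(iii) If $\rho_0\in\mathcal P_2(D)$, then $\rho_t=\mathrm{Law}(X_t^1)$ is the unique gradient flow of $E$ starting from $\rho_0$, and it solves (1) weakly. Any two gradient flows satisfy*

$$W_2(\rho_t,\tilde\rho_t)\le e^{\kappa t}W_2(\rho_0,\tilde\rho_0).$$

Parts (i) and (ii) are proved in Sections 4.1 and 5, which use no optimal transport and can be read first. Part (iii) is proved in Sections 3.2 and 4.2.

**Remark 2.** Two differences from the hypotheses printed in CDJ need comment.

First, they ask that $K(x,y)+\lambda|x|^2/2$ be concave in $x$ for some $\lambda>0$. We omit this condition. Integrating in $y$ shows that no Markov density on a bounded $\mathbb Y$ satisfies it, and with a sufficiently negative $\lambda$ it follows from (A2).

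Second, they leave the convexity of $\mathbb X$ implicit. For their unreflected SDEs the shape of $\mathbb X$ is irrelevant. Those equations need coefficients on all of $\mathbb R^n$, and our proofs of (i) and (ii) apply to any bounded, uniformly Lipschitz extensions of $K$ and $\nabla K$ with the first bounded away from zero.

For the flow, some geometric hypothesis is necessary. Take $\mathbb X=(0,1)\cup(2,3)$, a constant kernel, and $\rho_0$ uniform on $(0,1)$. A solution in the sense of CDJ obeys a continuity equation, so no mass crosses the gap. Then (2) with $\nu=\rho_0$ forces $\rho_t=\rho_0$. Now let $\nu$ be obtained by moving a fraction $\varepsilon$ of the mass uniformly to $(2,3)$. We have $E(\nu)-E(\rho_0)=\alpha\varepsilon\log\varepsilon+O(\varepsilon)$ and $W_2^2(\rho_0,\nu)=O(\varepsilon)$, which contradicts (2) for every $\kappa$.

### 3.1 Properties of the Functional E

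We need one inequality for each term of $E$.

**Proposition 3.** *For any coupling $(X,Z)$ of $\rho,\nu\in\mathcal P_2(D)$,*

$$\mathbb E\langle b(X,\rho,\mu),X-Z\rangle\le F(\nu)-F(\rho)+\tfrac\kappa2\|X-Z\|^2.$$

*Proof.* By $\log q\le q-1$ and Taylor's inequality,

$$\log\frac{\nu K(y)}{\rho K(y)}\le\frac{\mathbb E[K(Z,y)-K(X,y)]}{\rho K(y)}\le\frac{\mathbb E\langle\nabla K(X,y),Z-X\rangle}{\rho K(y)}+\frac{mL'}2\|Z-X\|^2.$$

Integrate against $\mu$ and rearrange. □

If $K$ is concave in $x$, the quadratic term can be omitted. The proof of (iii) then works with $\kappa=0$ and gives a non-expansive flow.

The next inequality is Lemma 5 of Durmus et al. (2019), who deduce it from gradient flow theory. We prove it from (3), using the determinant argument of McCann (1997) and Cordero-Erausquin (2002).

**Proposition 4.** *Let $\sigma,\nu\in\mathcal P_2(\mathbb R^n)$ with $H(\nu)<\infty$, and put $\sigma_\tau=\sigma*\mathcal N(0,2\tau I)$. For $\tau>0$,*

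$$\tfrac12W_2^2(\sigma_\tau,\nu)-\tfrac12W_2^2(\sigma,\nu)\le\tau\,[H(\nu)-H(\sigma_\tau)].$$

*Proof.* Let $f(r)=\frac12W_2^2(\sigma_r,\nu)$, which is continuous on $[0,\tau]$, and fix $0<\varepsilon<r\le\tau$. The density $\sigma_r$ is bounded and positive. Hence $H(\sigma_r)$ is finite, and the convex potential $u$ from $\sigma_r$ to $\nu$ is finite everywhere. We also have $u\in L^1(\sigma_{r-\varepsilon})$, by Jensen's inequality and an affine lower bound on $u$.

Young's inequality $\langle x,z\rangle\le u(x)+u^*(z)$ gives

$$f(r-\varepsilon)\ge\int\big(\tfrac12|x|^2-u\big)\,d\sigma_{r-\varepsilon}+\int\big(\tfrac12|z|^2-u^*\big)\,d\nu,$$

with equality at $\varepsilon=0$. Therefore, for a standard Gaussian vector $G$,

$$f(r)-f(r-\varepsilon)\le n\varepsilon-\int\mathbb E\Big[u(x+\sqrt{2\varepsilon}\,G)-u(x)-\sqrt{2\varepsilon}\,\langle\nabla u(x),G\rangle\Big]\sigma_{r-\varepsilon}(x)\,dx.$$

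The bracket is nonnegative, and after division by $\varepsilon$ it tends to $\langle G,\nabla^2u(x)G\rangle$ for a.e. $x$. Moreover, $\sigma_{r-\varepsilon}\to\sigma_r$ pointwise. Fatou's lemma, the inequality $\log\det A\le\operatorname{tr}A-n$ for $A\succeq0$, and (3) yield

$$\limsup_{\varepsilon\downarrow0}\frac{f(r)-f(r-\varepsilon)}\varepsilon\le\int(n-\operatorname{tr}\nabla^2u)\,d\sigma_r\le-\int\log\det\nabla^2u\,d\sigma_r=H(\nu)-H(\sigma_r).$$

Convolution decreases the convex, translation-invariant functional $H$, so the right side is at most $c=H(\nu)-H(\sigma_\tau)$. A continuous function whose upper left derivative is everywhere at most $c$ satisfies $f(\tau)-f(0)\le c\tau$. □

### 3.2 Uniqueness of the Gradient Flow

**Proposition 5.** *Any two gradient flows satisfy $W_2(\rho_t,\tilde\rho_t)\le e^{\kappa t}W_2(\rho_0,\tilde\rho_0)$.*

*Proof.* Along either curve $E$ is locally bounded below, and hence locally integrable by (2). For $h>0$, put

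$$f(s,t)=\tfrac12W_2^2(\rho_s,\tilde\rho_t),\qquad g(r)=\iint_{[r,r+h]^2}f(s,t)\,ds\,dt.$$

Since $f$ is continuous,

$$g'(r)=\int_r^{r+h}[f(r+h,t)-f(r,t)]\,dt+\int_r^{r+h}[f(s,r+h)-f(s,r)]\,ds.$$

Apply (2) to the first integrand with $\nu=\tilde\rho_t$ and to the second with $\nu=\rho_s$. The energy terms cancel, leaving $g'\le2\kappa g$. Thus $g(r)\le e^{2\kappa r}g(0)$. Divide by $h^2$ and let $h\downarrow0$. □

**Remark 6.** CDJ define the flow by

$$\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0,\qquad v_t\in-\partial E(\rho_t).$$

For a proper, lower semicontinuous, $(-\kappa)$-geodesically convex functional, a continuous curve satisfies (2) exactly when it is locally absolutely continuous with finite energy on $(0,\infty)$ and satisfies this inclusion almost everywhere (Ambrosio et al., 2008, Theorem 11.1.4; Muratori and Savaré, 2020, Section 3).

Our $E$, extended by $+\infty$ outside $\mathcal P_2(D)$, is such a functional. Indeed, $F$ is bounded and continuous, and $H$ is displacement convex (McCann, 1997). For the $(-\kappa)$-convexity of $F$, take an optimal pair $(Z_0,Z_1)$, apply Proposition 3 to $X=(1-s)Z_0+sZ_1$ with $Z=Z_0$ and $Z=Z_1$, and add with weights $1-s$ and $s$. The left sides cancel. This equivalence only translates between the two definitions, and the proof of Theorem 1 does not use it.

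## 4 Nonlinear SDE Approach

### 4.1 Existence and uniqueness

Subtracting fractions and using (A1) and (A2), we find that $|b|\le mB$ and

$$|b(x,\rho,\eta)-b(\tilde x,\tilde\rho,\eta)|\le mL'|x-\tilde x|+m^2B\int|\rho K-\tilde\rho K|\,d\eta. \tag{9}$$

Let $\mathcal A$ consist of the $N$-tuples $a=(a^i)$ of jointly measurable $\mathbb R^n$-valued processes bounded by $mB$, identified when they agree $dt\otimes\mathbb P$-almost everywhere. This set is complete for the norm

$$\|a\|_{\mathcal A}=\max_{i\le N}\int_0^\infty e^{-2\Lambda t}\|a^i_t\|\,dt.$$

Each $a\in\mathcal A$ determines paths

$$X^i[a]=\Gamma\Big(\xi^i+\sqrt{2\alpha}\,W^i+\int_0^\cdot a^i_s\,ds\Big).$$

Let $\Phi(a)$, $\Phi^N(a)$ and $\Phi^{N,M}(a)$ be the drifts in (6), (7) and (8) evaluated along these paths. For example,

$$\Phi^{N,M}(a)^i_t=b\Big(X^i_t[a],\ \frac1N\sum_{j=1}^N\delta_{X^j_t[a]},\ \mu^M\Big).$$

The solutions of each system are exactly the paths $X[a]$ for which $a$ is a fixed point of the corresponding map.

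**Proposition 7.** *Each $\Psi\in\{\Phi,\Phi^N,\Phi^{N,M}\}$ is a contraction of $\mathcal A$ with constant $1/2$.*

*Proof.* Put $d_i(t)=\int_0^t\|a^i_s-\tilde a^i_s\|\,ds$. By (5) and Minkowski's inequality,

$$\Big\|\sup_{s\le t}|X^i_s[a]-X^i_s[\tilde a]|\Big\|\le d_i(t)\le e^{2\Lambda t}\|a-\tilde a\|_{\mathcal A}. \tag{10}$$

Since $K$ is $B$-Lipschitz uniformly in $y$, (9) gives

$$\|\Psi(a)^i_t-\Psi(\tilde a)^i_t\|\le mL'\,d_i(t)+m^2B^2\,\bar d(t),$$

where $\bar d=d_i$ if $\Psi=\Phi$, and $\bar d=N^{-1}\sum_jd_j$ otherwise. By Fubini's theorem, for every $j$,

$$\int_0^\infty e^{-2\Lambda t}d_j(t)\,dt\le\frac{\|a-\tilde a\|_{\mathcal A}}{2\Lambda}.$$

The claim follows because $mL'+m^2B^2=\Lambda$. □

*Proof of Theorem 1(i).* Banach's theorem gives unique fixed points $\beta$, $\beta^N$ and $\beta^{N,M}$, and hence pathwise unique solutions. Iterate each map from $a=0$. The resulting paths are adapted to the completed filtration generated by the initial points, the observations and the Brownian motions. They converge to the solution by (10), so the solution is strong. □

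Two further properties pass to the limit from the iterates. The solution of (7) is independent of the observations. In (6), each $X^i$ is the same function of $(\xi^i,W^i)$, so these processes are i.i.d.

### 4.2 Identification with the gradient flow

Write $X$, $W$ and $\beta_t=b(X_t,\rho_t,\mu)$ for one component of (6), its noise and its drift, where $\rho_t=\mathrm{Law}(X_t)$.

**Proposition 8.** *If $\rho_0\in\mathcal P_2(D)$, then $(\rho_t)$ is a gradient flow of $E$.*

*Proof.* The process $X$ is continuous in $L^2$. For bounded $D$ this follows by dominated convergence, and for $D=\mathbb R^n$ it follows from $|\beta|\le mB$. So $(\rho_t)$ is $W_2$-continuous.

Fix $s<t$ and $\nu$ as in (2), and set $h=(t-s)/p$ and $t_k=s+kh$. We split each step of (4) in two:

$$R_0=X_s,\qquad V_k=R_k+\sqrt{2\alpha}\,(W_{t_{k+1}}-W_{t_k}),\qquad R_{k+1}=\Pi\Big(V_k+\int_{t_k}^{t_{k+1}}\beta_r\,dr\Big).$$

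Let $\gamma_k$ and $\sigma_k$ be the laws of $R_k$ and $V_k$. For bounded $D$, (4) and dominated convergence give $\max_k\|R_k-X_{t_k}\|\to0$ as $p\to\infty$. For $D=\mathbb R^n$ we have $R_k=X_{t_k}$. In both cases,

$$\delta:=\max_{k<p}\ \sup_{t_k\le r\le t_{k+1}}\|V_k-X_r\|\longrightarrow0.$$

The Brownian increment is independent of $R_k$, so Proposition 4 gives

$$\tfrac12W_2^2(\sigma_k,\nu)\le\tfrac12W_2^2(\gamma_k,\nu)+\alpha h\,[H(\nu)-H(\sigma_k)]. \tag{11}$$

On an extension of the probability space, take $Z\sim\nu$ optimally coupled with $V_k$. The map $\Pi$ is 1-Lipschitz and fixes $Z$. Expanding the square therefore gives

$$\tfrac12W_2^2(\gamma_{k+1},\nu)\le\tfrac12W_2^2(\sigma_k,\nu)+\int_{t_k}^{t_{k+1}}\mathbb E\langle\beta_r,V_k-Z\rangle\,dr+\tfrac12(mBh)^2. \tag{12}$$

For $r\in[t_k,t_{k+1}]$ we have $\|X_r-Z\|\le\delta+W_2(\sigma_k,\nu)\le2\delta+W_2(\rho_r,\nu)$. Applying Proposition 3 to $(X_r,Z)$, we obtain

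$$\mathbb E\langle\beta_r,V_k-Z\rangle\le F(\nu)-F(\rho_r)+\tfrac\kappa2\big(W_2(\rho_r,\nu)+2\delta\big)^2+mB\delta.$$

Insert this in (12), add (11) and sum over $k$. With $k(r)=\lfloor(r-s)/h\rfloor$, the result is

$$\tfrac12W_2^2(\gamma_p,\nu)-\tfrac12W_2^2(\rho_s,\nu)\le\int_s^t\Big[E(\nu)-F(\rho_r)-\alpha H(\sigma_{k(r)})+\tfrac\kappa2W_2^2(\rho_r,\nu)\Big]dr+o(1).$$

Now $\gamma_p\to\rho_t$ in $W_2$, and $W_2(\sigma_{k(r)},\rho_r)\le\delta$. The values $H(\sigma_{k(r)})$ are thus uniformly bounded below, with lower limit at least $H(\rho_r)$. Fatou's lemma gives (2). □

*Proof of Theorem 1(iii).* Proposition 8 gives existence, and Proposition 5 gives uniqueness and stability. Let $\varphi\in C_c^2(\mathbb R^n)$ have gradient orthogonal to every outward normal of $D$. The reflection term vanishes in Itô's formula for $\varphi(X_t)$, so

$$\int\varphi\,d\rho_t-\int\varphi\,d\rho_0=\int_0^t\!\!\int\big[\langle b(\cdot,\rho_s,\mu),\nabla\varphi\rangle+\alpha\Delta\varphi\big]\,d\rho_s\,ds.$$

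This is the weak form of (1). □

## 5 Propagation of Chaos

The drift of (6) is almost a fixed point for (7), and the drift of (7) is almost a fixed point for (8). Proposition 7 turns these two observations into the required estimates.

*Proof of Theorem 1(ii).* Let $\Psi$ be one of the three maps, with fixed point $a^\star$. For every $a\in\mathcal A$,

$$\|a-a^\star\|_{\mathcal A}\le\|a-\Psi(a)\|_{\mathcal A}+\tfrac12\|a-a^\star\|_{\mathcal A}.$$

If $\|a^i_t-\Psi(a)^i_t\|\le\varepsilon$ for all $i$ and almost all $t$, it follows that $\|a-a^\star\|_{\mathcal A}\le\varepsilon/\Lambda$. Then (10) gives

$$\mathbb E\sup_{t\le T}|X^i_t[a]-X^i_t[a^\star]|^2\le\Lambda^{-2}e^{4\Lambda T}\varepsilon^2. \tag{13}$$

First take $a=\beta$ and $\Psi=\Phi^N$. By (9), the residual is at most

$$m^2B\int\Big\|\frac1N\sum_{j=1}^NK(X^j_t,y)-\rho_tK(y)\Big\|\,\mu(dy)\le\frac{m^3B}{\sqrt N},$$

because the variables $K(X^j_t,y)$ are i.i.d., bounded by $m$, and have mean $\rho_tK(y)$.

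Next take $a=\beta^N$ and $\Psi=\Phi^{N,M}$. Conditionally on the solution of (7),

$$\Psi(a)^i_t=\frac1M\sum_{j=1}^M\frac{\nabla K(X^{i,N}_t,Y^j)}{\rho^N_tK(Y^j)}$$

is an average of i.i.d. vectors bounded by $mB$, with mean $a^i_t$. The residual is therefore at most $mB/\sqrt M\le m^3B/\sqrt M$.

Substituting these two values of $\varepsilon$ in (13) gives the two bounds. □

## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

E. Bernton. Langevin Monte Carlo and JKO splitting. arXiv:1802.08671, 2018.

A. Bielecki. Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bulletin de l'Académie Polonaise des Sciences, Classe III*, 4:261–264, 1956.

M. Coghi, J.-D. Deuschel, P. K. Friz, and M. Maurelli. Pathwise McKean–Vlasov theory with additive noise. *The Annals of Applied Probability*, 30(5), 2020. arXiv:1812.11773.

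D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis*, 161:257–269, 2002.

F. R. Crucinio, V. De Bortoli, A. Doucet, and A. M. Johansen. Solving Fredholm integral equations of the first kind via Wasserstein gradient flows. arXiv:2209.09936, 2022.

F. Crucinio, A. Doucet, and A. M. Johansen. Solving Fredholm integral equations of the first kind via Wasserstein gradient flow. Manuscript, n.d.

S. Daneri and G. Savaré. Lecture notes on gradient flows and optimal transport. arXiv:1009.3737, 2010.

A. Durmus, S. Majewski, and B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *Journal of Machine Learning Research*, 20, 2019. arXiv:1802.09188.

P. D. Hinds, A. Sharma, and M. V. Tretyakov. Well-posedness and approximation of reflected McKean–Vlasov SDEs with applications. arXiv:2412.20247, 2024.

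B. Jourdain, S. Méléard, and W. Woyczynski. Nonlinear SDEs driven by Lévy processes and related PDEs. arXiv:0707.2723, 2007.

R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128:153–179, 1997.

M. Muratori and G. Savaré. Gradient flows and evolution variational inequalities in metric spaces. I: Structural properties. *Journal of Functional Analysis*, 278, 2020. arXiv:1810.03939.

R. S. Palais. A simple proof of the Banach contraction principle. *Journal of Fixed Point Theory and Applications*, 2:221–223, 2007.

Y. Saisho. Stochastic differential equations for multi-dimensional domain with reflecting boundary. *Probability Theory and Related Fields*, 74(3):455–477, 1987.

A. Salim and P. Richtárik. Primal dual interpretation of the proximal stochastic gradient Langevin algorithm. In *Advances in Neural Information Processing Systems*, 2020.

G. Seo, B. Choi, and Y. Kim. Moreau–Yosida penalization of McKean–Vlasov dynamics: Full-flux limits and boundary reaction measures. arXiv:2610.25025, 2026.

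A.-S. Sznitman. Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX—1989*, pages 165–251. Springer, 1991.

H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9(1):163–177, 1979.

H. Tanaka. Limit theorems for certain diffusion processes with interaction. In *Stochastic Analysis (Katata/Kyoto, 1982)*. North-Holland, 1984.

C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.
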